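# Linear growth of the averaging error for nonlinear systems on compact Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a periodic system $\dot x=\epsilon f(x,t)$ on a closed connected Riemannian manifold, with a smooth averaged vector field $X$. If $X$ is a Killing field, the averaging error is $O(\epsilon+\epsilon^2t)$, so averaging remains accurate for $t=o(1/\epsilon^2)$. This paper proves a converse. If the estimate holds for every $C^1$ periodic $f$ with average $X$, then the flow of $X$ preserves a measurable Riemannian metric of finite volume and is a one-parameter subgroup of a torus acting continuously on the manifold. In negative sectional curvature this forces $X=0$. For volume preserving $X$, the estimate holds for all such $f$ if and only if $X$ is Killing for a measurable metric uniformly equivalent to the given one. Examples show that this equivalence fails without volume preservation, and that both the equivalence and the torus action can fail if only $C^\infty$ fields $f$ are tested.

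## 1 Introduction

Averaging replaces a periodic system $\dot x=\epsilon f(x,t)$ by the autonomous system $\dot x=\epsilon X(x)$, where $X$ is the time average of $f$. For Lipschitz $f$, the solutions differ by $O(\epsilon)$ up to time $s/\epsilon$, see [15, Theorem 2.8.1]. The constant comes from Gronwall's inequality and grows exponentially with $s$. Longer horizons are known under additional hypotheses. These include attraction, vanishing of the average [15, Section 2.9], and linear unitary dynamics [6, equation (2.56)]. In the last two cases the error is $O(\epsilon+\epsilon^2t)$.

Taringoo, Nešić, Tan and Dower [16] developed averaging on Riemannian manifolds; see also [2]. They treat the horizon $O(1/\epsilon)$ on compact manifolds, and the infinite horizon near a stable equilibrium of $X$. Their example on $SO(3)$ lies between these cases. Its averaged field has no equilibrium, but it is a Killing field, and we show below that this alone gives the error $O(\epsilon+\epsilon^2t)$. On a compact manifold such an estimate does not depend on the metric used to measure the error. We therefore ask: *if the estimate holds for all periodic systems with average $X$, must $X$ be a Killing field of some Riemannian metric?* The results quoted above give sufficient conditions, and we know of no earlier necessary condition of this kind.

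When $f$ ranges over the $C^1$ periodic fields, the answer is yes, with a measurable metric (Theorem 4). Moreover, the whole flow of $X$ is quasi-periodic: it lies in a torus acting continuously on the manifold (Theorem 5). The horizon $1/\epsilon^2$ is therefore subject to topological obstructions (Corollary 2). For volume preserving $X$, the estimate is equivalent to the existence of a bounded invariant metric (Theorem 6). Without volume preservation we characterize a weaker, asymptotic form of the estimate (Theorem 3), which is all that Theorems 4 and 5 need. If only $C^\infty$ fields $f$ are tested, the flow need not be isometric for any distance that induces the manifold topology (Section 5.2).

The proof converts the error estimate into a bound on time averages of the derivative of the flow. Averaging cotangent norms then gives an invariant metric. Passing from derivative bounds to invariant metrics, and from these to compactness, is familiar for actions of groups with property (T), see [5, 18]. An invariant measurable metric is by itself compatible with weak mixing [9]. The main step here is to show that our metric inherits the isoperimetric inequality of the manifold. This bounds the number of distinguishable trajectories, and an argument of Repovš and Ščepin [14] then identifies the closure of the flow as a torus.

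Section 2 collects definitions and quoted results. Section 3 analyzes the growth of the averaging error, and Section 4 constructs the invariant metric and the torus action. Section 5 treats volume preserving systems and gives the two counterexamples.

## 2 Preliminaries

Throughout, $(M,g)$ is a smooth compact connected Riemannian manifold without boundary, of dimension $n\ge1$, and $X$ is a smooth vector field on $M$. By rescaling time we fix the period to be $T=2\pi$. The letters $c,C$ denote positive constants that may change from line to line.

**Table 1. Notation**

| Symbol | Description |
|---|---|
| $d$, $\mu$, $\nabla$ | distance, volume and Levi-Civita connection of $g$ |
| $\lvert\cdot\rvert$ | norm of $g$ on vectors, covectors and forms |
| $\varphi_t$, $D\varphi_t$ | flow of $X$ and its derivative |
| $\Phi_{\epsilon f}(t,0,x)$ | solution of $\dot x=\epsilon f(x,t)$ starting at $x$ at time $0$ |
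| $\mathcal P^r(X)$ | $T$-periodic $C^r$ fields $f$ with $\frac1T\int_0^Tf(\cdot,t)\,dt=X$ |
| $\mathbb T$ | $\mathbb R/2\pi\mathbb Z$ |

**Definition 1.** For $f\in\mathcal P^1(X)$ put
$$e_f(\epsilon,t)=\max_{x\in M}d\big(\Phi_{\epsilon f}(t,0,x),\varphi_{\epsilon t}(x)\big),\qquad L_f(s)=\limsup_{\epsilon\to0^+}\frac{e_f(\epsilon,s/\epsilon)}{\epsilon}.$$
The field $f$ satisfies the *long horizon estimate* if there is a constant $C_f$ such that
$$e_f(\epsilon,t)\le C_f(\epsilon+\epsilon^2t),\qquad 0<\epsilon\le1,\quad t\ge0. \tag{2.1}$$

**Definition 2.** The field $X$ has *linear error growth* if $\sup_{s\ge0}L_f(s)/(1+s)<\infty$ for every $f\in\mathcal P^1(X)$.

If (2.1) holds for all $f\in\mathcal P^1(X)$, then $X$ has linear error growth. By approximation, it is enough that (2.1) hold for smooth $f$ with constants that are uniform on $C^1$-bounded sets.

**Definition 3.** A *measurable Riemannian metric* $g'$ is a measurable family of inner products on the tangent spaces, defined almost everywhere. The field $X$ is *Killing for $g'$* if, for every $t$, $\varphi_t^*g'=g'$ almost everywhere.

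We use three known results. The first is the isoperimetric inequality combined with the coarea formula.

**Theorem 1** ([7, Chapter IV]). *There is $c_0>0$ with the following property. If $\psi:M\to[0,1]$ is Lipschitz, $\mu\{\psi=1\}>0$ and $\mu\{\psi>0\}\le\mu(M)/2$, then*
$$\int_M|d\psi|\,d\mu\ge c_0\,\mu\{\psi=1\}^{(n-1)/n}.$$

**Lemma 1** ([12]). *Let $N$ be a norm on an $n$-dimensional space. Let $N^\circ$ be the Euclidean norm whose unit ball is the ellipsoid of least volume containing the unit ball of $N$. Then $N^\circ\le N\le\sqrt n\,N^\circ$. The map $N\mapsto N^\circ$ is continuous and commutes with linear isomorphisms.*

**Theorem 2** ([17]; see also [13, Introduction] and [14]). *Suppose a compact group acts continuously and effectively on $M$ and is not a Lie group. Then it contains a copy of the $p$-adic integers $\mathbb Z_p$ for some prime $p$. The orbit space $M/\mathbb Z_p$ has cohomological dimension $n+2$, so its covering dimension exceeds $n$.*

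## 3 Growth of the averaging error

### 3.1 Closeness of solutions

Write $f_t=f(\cdot,t)$ and $P_\epsilon=\Phi_{\epsilon f}(T,0,\cdot)$. Vector fields act on functions as derivations. The next lemma is the usual second order expansion, with the regularity that we need.

**Lemma 2.** *For $f\in\mathcal P^1(X)$ define the continuous vector field*
$$h_f=\frac1{2T}\iint_{0<t_1<t_2<T}[f_{t_1},f_{t_2}]\,dt_1dt_2 .$$
*Then, uniformly on $M$ and for smooth functions $u$ in a $C^3$-bounded set,*
$$u\circ P_\epsilon=u\circ\varphi_{\epsilon T}+\epsilon^2T\,h_fu+o(\epsilon^2). \tag{3.1}$$
*If $f$ is smooth, the remainder is $O(\epsilon^3)$.*

*Proof.* Let $x(t)$ be the solution starting at $x$. Integrating the equation twice gives
$$u(x(T))=u(x)+\epsilon T(Xu)(x)+\epsilon^2\iint_{t_1<t_2}(f_{t_1}f_{t_2}u)(x(t_1))\,dt_1dt_2 .$$
The integrand is continuous and $d(x(t_1),x)=O(\epsilon)$. Replacing $x(t_1)$ by $x$ therefore costs $o(\epsilon^2)$, or $O(\epsilon^3)$ if $f$ is smooth. Splitting into symmetric and antisymmetric parts gives
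$$\iint_{t_1<t_2}f_{t_1}f_{t_2}u=\tfrac12T^2X^2u+Th_fu .$$
Comparison with the Taylor expansion of $u\circ\varphi_{\epsilon T}$ proves (3.1). ∎

**Lemma 3.** *For $f\in\mathcal P^1(X)$ there is $C$ with the following property. For every $x\in M$ and $\epsilon\in(0,1]$ there is a piecewise smooth curve $\gamma:[0,\infty)\to M$ such that*
$$\gamma(0)=x,\qquad|\dot\gamma-X(\gamma)|\le C\epsilon,\qquad d\big(\Phi_{\epsilon f}(t,0,x),\gamma(\epsilon t)\big)\le C\epsilon\quad(t\ge0).$$

*Proof.* Put $x_j=P_\epsilon^j(x)$. Applying (3.1) to the coordinates of an embedding of $M$ gives $d(x_j,\varphi_{-\epsilon T}(x_{j+1}))\le C\epsilon^2$. Join these two points by a minimizing geodesic $c_j$ parametrized on $[j\epsilon T,(j+1)\epsilon T]$. Its speed is at most $C\epsilon$. On that interval set $\gamma(\sigma)=\varphi_{\sigma-j\epsilon T}(c_j(\sigma))$. This gives the first bound. The second holds because $\gamma(j\epsilon T)=x_j$ and both curves move by $O(\epsilon)$ in one period. ∎

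As in [16, Theorem 3], we bound the distance between two solutions by the length of a curve joining them. We use the curve of the Alekseev–Gröbner formula [10, Section I.14]. For any piecewise smooth $\gamma$, put
$$\Gamma(\sigma)=\varphi_{s-\sigma}(\gamma(\sigma)),\quad 0\le\sigma\le s,\qquad\text{so that}\qquad\dot\Gamma=D\varphi_{s-\sigma}\big(\dot\gamma-X(\gamma)\big). \tag{3.2}$$
This curve joins $\varphi_s(\gamma(0))$ to $\gamma(s)$. With $\gamma$ as in Lemma 3, we obtain
$$d\big(\Phi_{\epsilon f}(s/\epsilon,0,x),\varphi_s(x)\big)\le C\epsilon\Big(1+\int_0^s\|D\varphi_{s-\sigma}(\gamma(\sigma))\|\,d\sigma\Big), \tag{3.3}$$
where $C$ is independent of $s$, $x$ and $\epsilon$. In particular, $\Phi_{\epsilon f}(\sigma/\epsilon,0,x)$ and $\gamma(\sigma)$ tend to $\varphi_\sigma(x)$ as $\epsilon\to0$, uniformly in $x$ and in bounded $\sigma$. A sufficient condition also follows at once.

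**Corollary 1.** *If $\sup_{t\ge0}\|D\varphi_t\|_\infty<\infty$, then every $f\in\mathcal P^1(X)$ satisfies the long horizon estimate.*

### 3.2 A criterion for linear error growth

For $\xi\in T_x^*M$ and $\sigma\in\mathbb R$, denote the pullback of $\xi$ by
$$\xi_\sigma=\xi\circ D\varphi_\sigma\in T^*_{\varphi_{-\sigma}(x)}M .$$

**Theorem 3.** *The field $X$ has linear error growth if and only if there is $K$ such that*
$$\frac1s\int_0^s|\xi_\sigma|\,d\sigma\le K|\xi|\qquad\text{for all }\xi\in T^*M,\ s>0. \tag{3.4}$$

For the proof, associate with each continuous vector field $h$ the field
$$I_sh(x)=\int_0^sD\varphi_\sigma\,h(\varphi_{-\sigma}(x))\,d\sigma .$$

**Lemma 4.** *Let $Y,Z$ be $C^1$ vector fields and let $f^\pm=X\pm(Y\cos t+Z\sin t)$. Then*
$$\|I_s[Y,Z]\|_\infty\le L_{f^+}(s)+L_{f^-}(s). \tag{3.5}$$
*Moreover, every smooth vector field is a finite sum of brackets of smooth vector fields.*

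*Proof.* Fix $f\in\mathcal P^1(X)$, $s>0$, $x\in M$ and a smooth function $u$. For a positive integer $m$, put
$$\epsilon=\frac{s}{mT},\qquad x_j=P_\epsilon^j(\varphi_{-s}(x)),\qquad u_j=u\circ\varphi_{s-(j+1)\epsilon T}.$$
Telescoping and (3.1) give
$$u(x_m)-u(x)=\sum_{j=0}^{m-1}\big(u_j(P_\epsilon x_j)-u_j(\varphi_{\epsilon T}x_j)\big)=\epsilon^2T\sum_{j=0}^{m-1}(h_fu_j)(x_j)+o(\epsilon).$$
By (3.3), $d(x_j,\varphi_{j\epsilon T-s}(x))\to0$ uniformly in $j$ as $m\to\infty$. Passing to the limit in the Riemann sum yields
$$\epsilon^{-1}\big(u(x_m)-u(x)\big)\to du\big(I_sh_f(x)\big).$$
Since $du(x)$ is arbitrary, $|I_sh_f(x)|\le L_f(s)$.

In $h_{f^+}+h_{f^-}$ the terms involving $X$ cancel. Since $\iint_{t_1<t_2}\sin(t_2-t_1)\,dt_1dt_2=T$, we get $h_{f^+}+h_{f^-}=[Y,Z]$. This proves (3.5).

By a partition of unity, every smooth field is a finite sum of fields $aY$, where $Y$ equals a coordinate field near the support of the function $a$. Choose a smooth function $b$ with $Yb=1$ near that support. Then $[aY,bY]+[Y,abY]=2aY$. ∎

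*Proof of Theorem 3.* Assume (3.4). Summing over an orthonormal basis of covectors at $\varphi_s(x)$ gives $\int_0^s\|D\varphi_{s-\sigma}(\varphi_\sigma(x))\|\,d\sigma\le nKs$. Dividing (3.3) by $\epsilon$ and letting $\epsilon\to0$ gives $L_f(s)\le C(1+nKs)$.

Conversely, assume linear error growth. By Lemma 4, and trivially for $s\le1$,
$$\sup_{s>0}s^{-1}\|I_sh\|_\infty<\infty \tag{3.6}$$
whenever $h$ is smooth or is a bracket of two $C^1$ fields. If $n=1$, take $h$ to be a unit vector field. The integrand of $I_sh$ then has constant sign, and (3.4) follows.

Suppose $n\ge2$. Fix smooth fields $Y_1,\dots,Y_l$ such that $\sum_i\eta(Y_i)^2\ge|\eta|^2$ for all $\eta\in T^*M$. By (3.6) and the uniform boundedness principle,
$$\|I_s[Y_i,Z]\|_\infty\le Cs\|Z\|_{C^1}\qquad\text{for all }i,\ s>0,\ Z\in C^1. \tag{3.7}$$

*Step 1: embedded orbit segments.* Suppose that $\sigma\mapsto\varphi_{-\sigma}(x)$ is injective on $[0,s]$, and call its image $A$. Let $0\ne\xi\in T^*_xM$. Along $A$, let $v(\sigma)$ be the unit vector with $\xi_\sigma(v(\sigma))=|\xi_\sigma|$, and choose a smooth unit covector $\eta(\sigma)$ annihilating $X$.

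In tubular coordinates we can find a smooth function $b$ with $b=0$ and $db=\eta$ along $A$. Let $E_i$ be a smooth vector field extending $\eta(Y_i)v$. Let $\chi_\delta:M\to[0,1]$ be smooth, equal to $1$ near $A$, and supported in the $\delta$-neighborhood of $A$, with $|d\chi_\delta|\le2/\delta$. Put $Z_i=\chi_\delta bE_i$.

As $\delta\to0$, on that neighborhood we have
$$|\nabla(bE_i)|\le\|Y_i\|_\infty+o(1),\qquad|bE_i|\le(\|Y_i\|_\infty+o(1))\,\delta .$$
Hence, for small $\delta$, the norm $\|Z_i\|_{C^1}$ is bounded by a constant independent of $x$, $s$ and $\xi$. Since $Z_i$ vanishes on $A$,
$$[Y_i,Z_i]=\nabla_{Y_i}Z_i=\eta(Y_i)^2v\quad\text{on }A .$$
By (3.7), there is therefore a constant $K_0$, independent of $x$, $s$ and $\xi$, such that
$$\int_0^s|\xi_\sigma|\,d\sigma\le\sum_i\xi\big(I_s[Y_i,Z_i](x)\big)\le K_0s|\xi| .$$

*Step 2: periodic points.* Put $K=\max(2K_0,1)$ and fix $s$. The set of base points at which (3.4) holds is closed, so it suffices to find one in each nonempty open set $O$. By Step 1 we may assume that every point of $O$ is an equilibrium or has period at most $s$. If $X=0$ on $O$, then $\xi_\sigma=\xi$ there and we are done. Otherwise shrink $O$ so that $X$ has no zero in it.

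The minimal period is lower semicontinuous on $O$, so by Baire's theorem it has a point of continuity $x$. Let $\tau$ be the minimal period of $x$. On a small transversal through $x$, the return time near $\tau$ equals the minimal period, so the Poincaré map is the identity. Hence $B=D\varphi_\tau(x)$ has the form
$$Bv=v+\ell(v)X(x),\qquad \ell(X(x))=0,$$
for a covector $\ell$. For smooth $h$ and $v=I_\tau h(x)$, it follows that
$$I_{k\tau}h(x)=\sum_{j=0}^{k-1}B^jv=kv+\tfrac12k(k-1)\ell(v)X(x).$$
By (3.6), $\ell(v)=0$. Every $v\in T_xM$ arises in this way, since $h$ can be prescribed along the closed orbit. Thus $B$ is the identity and $|\xi_\sigma|$ is $\tau$-periodic. Step 1 applies to all lengths less than $\tau$, and so
$$\int_0^s|\xi_\sigma|\,d\sigma\le\lceil s/\tau\rceil K_0\tau|\xi|\le2K_0s|\xi| .\qquad∎$$

Linear growth is the best possible. If $L_f(s)=o(s)$ for all $f\in\mathcal P^\infty(X)$, then Lemma 4 gives $\|I_sh\|_\infty=o(s)$ for all smooth $h$. Since $I_sX=sX$, this forces $X=0$. But then $I_sh=sh$ for every $h$, a contradiction.

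### 3.3 Example 1: systems on $SO(3)$

The averaged field in [16, Section 3.3] is left invariant on $SO(3)$. Its flow consists of right translations, which are isometries of a bi-invariant metric. By Corollary 1, every $C^1$ periodic system with this average satisfies (2.1), whether or not the system itself is left invariant.

## 4 Invariant metrics and torus actions

### 4.1 Construction of an invariant metric

Let $J_\sigma(x)$ be the Jacobian of $\varphi_{-\sigma}$ at $x$, and put
$$\underline J(x)=\liminf_{s\to\infty}\frac1s\int_0^sJ_\sigma(x)\,d\sigma .$$
Since $\int J_\sigma\,d\mu=\mu(M)$, Fatou's lemma gives $\int\underline J\,d\mu\le\mu(M)$.

**Theorem 4.** *Suppose $X$ has linear error growth. Then $X$ is Killing for a measurable Riemannian metric $g'$, with volume measure $\nu=\rho\mu$, that has the following properties.*

*(i) $g\le g'\le\kappa^2g$, where $\kappa\in L^2(\mu)$ and $1\le\kappa\le\rho\le C\underline J$. In particular, $\nu$ is a finite invariant measure and $\nu\ge\mu$.*

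*(ii) There is $c_1>0$ such that every Borel set $E$ satisfies $\mu(\varphi_{-\sigma}E)\ge c_1\nu(E)$ for some $\sigma\ge0$.*

*Proof.* For $\xi\in T^*M$ define
$$N(\xi)=\limsup_{s\to\infty}\frac1s\int_0^s|\xi_\sigma|\,d\sigma .$$
This is a Borel family of seminorms, and $N\le K|\cdot|$ by Theorem 3. Shifting the interval of integration shows that $N(\xi_t)=N(\xi)$ for all $t$.

Let $\xi^1,\dots,\xi^n$ be a basis of $T_x^*M$. The arithmetic–geometric mean inequality and Hadamard's inequality give
$$\frac1n\sum_i|\xi^i_\sigma|\ge|\xi^1_\sigma\wedge\dots\wedge\xi^n_\sigma|^{1/n}=|\xi^1\wedge\dots\wedge\xi^n|^{1/n}J_\sigma(x)^{-1/n}.$$
Average over $\sigma\in[0,s]$, apply Jensen's inequality to $J\mapsto J^{-1/n}$, and take the upper limit. This yields
$$\frac1n\sum_iN(\xi^i)\ge\left(\frac{|\xi^1\wedge\dots\wedge\xi^n|}{\underline J(x)}\right)^{1/n}. \tag{4.1}$$
If $\underline J(x)<\infty$, then $N$ is a norm on $T_x^*M$. Indeed, if $N(\xi^1)=0$, multiplying $\xi^1$ by a large number would violate (4.1). Thus $N$ is a norm over an invariant set $\Omega$ of full measure.

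On $\Omega$ put $q=N^\circ/K$, with $N^\circ$ as in Lemma 1. This is a measurable invariant family of Euclidean norms, and
$$q\le|\cdot|,\qquad N\le K\sqrt n\,q .$$
Let $g'$ be the metric dual to $q$. Let $a_1^2,\dots,a_n^2$ be its eigenvalues relative to $g$, with $a_i\ge1$. Then $\rho=\prod_i a_i$, and $\kappa=\max_ia_i$ satisfies
$$\kappa\le\rho\le\kappa^n,\qquad|\xi|\le\kappa\,q(\xi)\le\rho\,q(\xi). \tag{4.2}$$
For a $q$-orthonormal basis we have $|\xi^1\wedge\dots\wedge\xi^n|=\rho(x)$. Hence (4.1) gives $\rho\le(K\sqrt n)^n\underline J$.

The pullbacks $\xi^i_\sigma$ of this basis are again $q$-orthonormal, so $\kappa(\varphi_{-\sigma}(x))\le\sum_i|\xi^i_\sigma|$. Consequently
$$\limsup_{s\to\infty}\frac1s\int_0^s\kappa(\varphi_{-\sigma}(x))\,d\sigma\le K_1:=n^{3/2}K,\qquad x\in\Omega. \tag{4.3}$$
Apply the invariance of $\nu$ and the reverse Fatou lemma to the time averages of $\min(\kappa,R)$, and let $R\to\infty$. This gives $\int\kappa\,d\nu\le K_1\nu(M)$. Since $\kappa^2\le\kappa\rho$, we obtain $\kappa\in L^2(\mu)$, which completes (i).

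For (ii), let $W=\{\kappa\le2K_1\}$. By (4.3), for each $x\in\Omega$ the set of $\sigma\ge0$ with $\varphi_{-\sigma}(x)\in W$ has lower density at least $1/2$. Invariance of $\nu$ and Fatou's lemma give
$$\liminf_{s\to\infty}\frac1s\int_0^s\nu(W\cap\varphi_{-\sigma}E)\,d\sigma\ge\tfrac12\nu(E).$$
So $\nu(W\cap\varphi_{-\sigma}E)\ge\nu(E)/3$ for some $\sigma$. On $W$ we have $\rho\le(2K_1)^n$, and (ii) follows with $c_1=\frac13(2K_1)^{-n}$. ∎

### 4.2 Quasi-periodicity of the averaged system

The function $\kappa$ can be unbounded (Section 5.1), so Theorem 4 gives no Lipschitz bound on the flow. The next theorem nevertheless controls every trajectory. Define the invariant distance
$$d_\infty(x,x')=\sup_{t\in\mathbb R}d\big(\varphi_t(x),\varphi_t(x')\big).$$

**Theorem 5 (Rigidity Theorem).** *Suppose $X$ has linear error growth. Then:*

*(i) The distance $d_\infty$ induces the topology of $M$. For $0<r\le1$, the manifold is covered by at most $Cr^{-n}$ balls of $d_\infty$-radius $r$.*

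*(ii) There are a continuous effective action of a torus $\mathbb T^k$ on $M$, with $k\ge0$, and a vector $\omega\in\mathbb R^k$ such that $\varphi_t(x)=(t\omega)\cdot x$ for all $t$ and $x$.*

*Proof.* We keep the notation of Theorem 4 and its proof. Fix a point $p\in M$ and a finite nonempty set of times $F$, and put
$$u(x)=\max_{t\in F}d\big(\varphi_t(x),\varphi_t(p)\big),\qquad V(r)=\nu\{u<r\}.$$
We first bound $V(r)$ from below, independently of $p$ and $F$.

The function $u$ is Lipschitz and $u(p)=0$, so $V(r)>0$ for $r>0$. The differential of a distance function has $g$-norm at most $1$ almost everywhere, and hence $q$-norm at most $1$. Since $q$ is invariant, this remains true after composition with $\varphi_t$. Thus $q(du)\le1$ almost everywhere.

Let $0<r<r'$ with $V(r')\le\mu(M)/2$. Let $\psi$ equal $1$ on $\{u\le r\}$, equal $0$ on $\{u\ge r'\}$, and equal $(r'-u)/(r'-r)$ in between. By Theorem 4(ii), choose $\sigma$ with $\mu(\varphi_{-\sigma}\{u<r\})\ge c_1V(r)$. The function $\tilde\psi=\psi\circ\varphi_\sigma$ then satisfies
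$$\mu\{\tilde\psi=1\}\ge c_1V(r),\qquad\mu\{\tilde\psi>0\}\le\nu\{\tilde\psi>0\}=V(r')\le\mu(M)/2 .$$
Using the invariance of $q$ and $\nu$, then (4.2), and then Theorem 1, we obtain
$$\frac{V(r')-V(r)}{r'-r}\ge\int q(d\psi)\,d\nu=\int q(d\tilde\psi)\,\rho\,d\mu\ge\int|d\tilde\psi|\,d\mu\ge c_0\big(c_1V(r)\big)^{(n-1)/n}.$$
It follows that the nondecreasing function $V^{1/n}$ has derivative at least $c$ almost everywhere on the interval where $V\le\mu(M)/2$. Hence $V(r)\ge\min\{(cr)^n,\mu(M)/2\}$. After changing $c$,
$$V(r)\ge cr^n,\qquad0<r\le1, \tag{4.4}$$
with $c$ independent of $p$ and $F$.

Now let $p_1,\dots,p_m$ have mutual $d_\infty$-distances greater than $r$. One finite set $F$ of times witnesses all these inequalities. The sets $\{u<r/2\}$ associated with $F$ and the points $p_i$ are disjoint. By (4.4) and the finiteness of $\nu$, we get $m\le Cr^{-n}$. A maximal such family gives the covering in (i).

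The space $(M,d_\infty)$ is complete. Indeed, a Cauchy sequence $x_j$ converges in $d$ to some $x$, and $d_\infty(x_j,x)\le\liminf_i d_\infty(x_j,x_i)$. Being totally bounded, the space is compact. The identity $(M,d_\infty)\to(M,d)$ is a continuous bijection, and therefore a homeomorphism. This proves (i). The last step is the known implication from bounded complexity to equicontinuity, see [4].

For (ii), let $\mathcal K$ be the closure of $\{\varphi_t\}$ in the isometry group of $(M,d_\infty)$. By the Arzelà–Ascoli theorem, $\mathcal K$ is a compact connected abelian group acting continuously and effectively on $M$.

We now follow [14]. If $\mathcal K$ were not a Lie group, Theorem 2 would give a subgroup $\mathbb Z_p$ whose orbit space has covering dimension greater than $n$. With the quotient distance, this orbit space is a $1$-Lipschitz image of $(M,d_\infty)$. By (i), its Hausdorff dimension is at most $n$. Covering dimension does not exceed Hausdorff dimension [11, Chapter VII], which is a contradiction. Hence $\mathcal K$ is a torus, and $t\mapsto\varphi_t$ is a one-parameter subgroup of it. ∎

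**Corollary 2.** *Suppose $X$ has linear error growth.*

*(i) If $X$ has a dense orbit, then $M$ is homeomorphic to a torus and the flow is topologically conjugate to a linear flow.*

*(ii) If $M$ admits no nontrivial continuous circle action, then $X=0$. This applies when $M$ is aspherical and $\pi_1(M)$ has trivial center, and in particular when $n\ge2$ and $M$ has negative sectional curvature.*

*Proof.* In case (i), some orbit of $\mathbb T^k$ is compact and dense. So $M$ is a quotient group of $\mathbb T^k$, which is a torus.

For (ii), note that $X\ne0$ implies $k\ge1$. By [8], an effective action of $\mathbb T^k$ on a closed aspherical manifold embeds $\mathbb Z^k$ in the center of its fundamental group. A closed negatively curved manifold is aspherical, and its fundamental group has trivial center. ∎

Thus, on a closed negatively curved manifold, the classical case of a vanishing average is the only one in which (2.1) holds throughout $\mathcal P^1(X)$.

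## 5 Volume preserving systems and sharpness of the hypotheses

**Theorem 6.** *Suppose the flow of $X$ preserves a measure with a continuous positive density with respect to $\mu$. The following are equivalent.*

*(a) Every $f\in\mathcal P^1(X)$ satisfies the long horizon estimate.*

*(b) $X$ has linear error growth.*

*(c) $X$ is Killing for a measurable Riemannian metric $g'$ with $g\le g'\le Cg$.*

*(d) $\sup_{t\in\mathbb R}\|D\varphi_t\|_\infty<\infty$.*

*Proof.* Clearly (a) implies (b). The Jacobians $J_\sigma$ are bounded by the ratio of the maximum to the minimum of the invariant density. Hence $\underline J$ is bounded, and (b) implies (c) by Theorem 4(i). If (c) holds, then $\|D\varphi_t\|^2\le C$ almost everywhere, and so everywhere by continuity. This is (d). Finally, (d) implies (a) by Corollary 1. ∎

The remaining examples use conjugation along Liouville frequencies, in the manner of Anosov and Katok [1]. Let $\alpha=(1,a)$, where $a$ is a Liouville number. Choose $k_j\in\mathbb Z^2$, $j\ge1$, such that
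$$|k_1|\ge10,\qquad|k_{j+1}|\ge10|k_j|,\qquad0<|k_j\cdot\alpha|\le|k_j|^{-j}.$$
Put $\beta_j=k_j\cdot\alpha$ and $\lambda_j=1/|k_j|$. If each $C^l$ norm of a sequence of fields $V_j$ grows at most polynomially in $|k_j|$, then $\sum_j\beta_jV_j$ converges in $C^\infty$.

These data already show that the metric in (c) cannot always be chosen smooth. The function $b(\theta)=\sum_j\lambda_j^{3/2}\cos(k_j\cdot\theta)$ on $\mathbb T^2$ is $C^1$, and $\alpha\cdot\nabla b$ is smooth. Therefore
$$(\theta,y)\mapsto\big(\theta+t\alpha,\ y+b(\theta+t\alpha)-b(\theta)\big)$$
is a smooth volume preserving flow on $\mathbb T^3$ satisfying (d). If it preserved a smooth metric, its uniform limits would be isometries of that metric, and hence smooth. Then $b(\cdot+\theta_0)-b$ would be smooth for every $\theta_0$. Its Fourier coefficients rule this out whenever $e^{ik_j\cdot\theta_0}\not\to1$. Such $\theta_0$ exist, because each of these characters has mean zero.

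### 5.1 Example 2: the long horizon estimate with unbounded derivatives

**Theorem 7.** *There is a smooth vector field $X$ on $\mathbb T^3$ such that every $f\in\mathcal P^1(X)$ satisfies the long horizon estimate, while $\sup_t\|D\varphi_t\|_\infty=\infty$.*

The construction uses a power weight that is unbounded but has controlled averages. Weights of this kind give Cesàro bounded operators that are not power bounded, see [3].

*Proof.* Define $m_j(\vartheta)=\frac12(\sin^2\vartheta+\lambda_j^2)^{1/4}$. Then $0<m_j<1$ and $|(\log m_j)'|\le1/\lambda_j$. For every interval $A$ and every $\vartheta_*\in A$,
$$\frac1{|A|}\int_A\frac{m_j(\vartheta_*)}{m_j(\vartheta)}\,d\vartheta\le C, \tag{5.1}$$
with $C$ independent of $j$. To check this, note that $m_j$ is comparable to $D^{1/2}$, where $D(\vartheta)=\operatorname{dist}(\vartheta,\pi\mathbb Z)+\lambda_j$. If $|A|\le D(\vartheta_*)/2$, the integrand is bounded. Otherwise the mean of $D^{-1/2}$ over $A$ is at most $C\min(|A|,1)^{-1/2}\le CD(\vartheta_*)^{-1/2}$.

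*The flow.* Let $Q:[0,1]\to[0,1]$ be smooth and equal to the identity near the endpoints, with $0\le Q'\le2$ and $Q'(1/2)=0$. For $0<m<1$, the map $H_m(u)=mu+(1-m)Q(u)$ is a diffeomorphism of $[0,1]$, and
$$\max(m,Q'/2)\le H_m'\le m+Q' .$$

Use coordinates $(\theta,y)\in\mathbb T^2\times\mathbb T$ and the disjoint intervals $A_j=[\lambda_j,\lambda_j+\lambda_j^2]$. Set $\theta_t=\theta+t\alpha$. If $y$ lies in no $A_j$, set $y_t=y$. If $y\in A_j$, write $\vartheta=k_j\cdot\theta$ and $y=\lambda_j+\lambda_j^2H_{m_j(\vartheta)}(u)$, and set
$$y_t=\lambda_j+\lambda_j^2H_{m_j(\vartheta+\beta_jt)}(u).$$
This flow has generator $X=\alpha\cdot\partial_\theta+\sum_j\beta_jV_j$. Here $V_j=\lambda_j^2m_j'(\vartheta)(u-Q(u))\partial_y$ is supported in $\mathbb T^2\times A_j$, and each of its $C^l$ norms is polynomially bounded in $|k_j|$. So $X$ is smooth.

For $y\in A_j$ put $R=m_j(\vartheta+\beta_jt)/m_j(\vartheta)$. The bounds on $H_m'$ give $\partial_yy_t\le R+2$. Since $\lambda_j^2|k_j|\sup|m_j'|\le1$, we also have $|\partial_\theta y_t|\le1+\partial_yy_t$. Hence
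$$\|D\varphi_t(\theta,y)\|\le C(1+R). \tag{5.2}$$
Outside the sets $\mathbb T^2\times A_j$ the derivative is the identity. At $u=1/2$, $\vartheta=0$ and $|\beta_j|t=\pi/2$, we have $\partial_yy_t=R\ge\lambda_j^{-1/2}$. Thus the derivatives are unbounded.

*The estimate.* Let $\gamma$ satisfy $|\dot\gamma-X(\gamma)|\le e$ on $[0,s]$, and put $\delta=es$. By Lemma 3, it suffices to show that the endpoints of the curve $\Gamma$ in (3.2) are at distance at most $C\delta$.

The $\theta$-coordinate of $\Gamma$ moves by at most $\delta$. Its $y$-coordinate lies in $A_j$ exactly when that of $\gamma$ does. It covers an arc of $\mathbb T$, which we split into three parts.

1. Outside the intervals $A_j$, the speed of $\Gamma$ is at most $e$. This part has length at most $\delta$.
2. The intervals $A_j$ with $\lambda_j^2\le\delta$ have total length at most $2\delta$.
3. Each $A_j$ with $\lambda_j^2>\delta$ is flanked by gaps longer than $\delta$. By item 1, the arc meets at most one such interval.

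For the interval in item 3, let $\vartheta(\sigma)$ be the value of $k_j\cdot\theta$ along $\gamma$. Then
$$|\vartheta(\sigma)-\vartheta(0)-\beta_j\sigma|\le|k_j|\delta<\lambda_j .$$
A shift of this size changes $m_j$ by a bounded factor. By (5.2) and (5.1), the length covered inside $A_j$ is at most
$$Ce\int_0^s\Big(1+\frac{m_j(\vartheta(0)+\beta_js)}{m_j(\vartheta(0)+\beta_j\sigma)}\Big)d\sigma\le C\delta .\qquad∎$$

### 5.2 Example 3: smooth oscillations do not force a torus action

**Theorem 8.** *There is a smooth volume preserving vector field $X$ on $\mathbb T^2\times S^4\times\mathbb T$ such that every $f\in\mathcal P^\infty(X)$ satisfies the long horizon estimate, while the family $\{\varphi_t\}$ is not equicontinuous.*

*Proof.* Write points as $(\theta,w,z,y)$, where $(w,z)\in\mathbb C^2\times\mathbb R$ and $|w|^2+z^2=1$. Let $S=\{w=0\}$. For a tangent vector $v$, put $v_w=dw(v)$. Choose $\omega\in\mathbb R$ such that
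$$|k\cdot\alpha-\omega|\ge c(1+|k|)^{-3},\qquad k\in\mathbb Z^2. \tag{5.3}$$
Almost every $\omega$ has this property for some $c>0$.

*The flow.* Since $SU(2)$ is simply connected, there is a smooth map $G:\mathbb T\times(0,\infty)\to SU(2)$ with $G(\vartheta,r)=\operatorname{diag}(e^{i\vartheta},e^{-i\vartheta})$ for $2\le r\le3$, and $G(\vartheta,r)=I$ for $r$ outside a compact subset of $(1,4)$. Let $\chi$ be smooth and supported in $(2,3)$, with $\chi(5/2)=1$. Put
$$b_j(w)=\lambda_j^{-2}\chi(|w|/\lambda_j)\operatorname{Re}(w_1\bar w_2).$$

Set $\theta_t=\theta+t\alpha$ and $z_t=z$. On the shell $\lambda_j\le|w|\le4\lambda_j$, with $\vartheta=k_j\cdot\theta$ and $r=|w|/\lambda_j$, set
$$w_t=e^{i\omega t}G(\vartheta+\beta_jt,r)\,G(\vartheta,r)^{-1}w,\qquad y_t=y+b_j(w_t)-b_j(w).$$
Outside these disjoint shells set $w_t=e^{i\omega t}w$ and $y_t=y$.

The function $b_j$ is invariant under $w\mapsto e^{i\omega t}w$. So the generator is $X=X_0+\sum_j\beta_jV_j$, where $X_0$ generates $(\theta+t\alpha,e^{i\omega t}w,z,y)$. Each $V_j$ is supported in its shell and has $C^l$ norms polynomially bounded in $|k_j|$. Thus $X$ is smooth, and $X-X_0$ vanishes to infinite order on $S$. The flow preserves volume, because it translates $\theta$, rotates each three-sphere $z=\text{const}$, and translates $y$.

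The explicit form of $G$ on the support of $\chi$ shows that, on the $j$th shell,
$$y_t-y=\lambda_j^{-2}\chi(|w|/\lambda_j)\operatorname{Re}\big((e^{2i\beta_jt}-1)w_1\bar w_2\big). \tag{5.4}$$
For $w_1=w_2$ and $|w|=\frac52\lambda_j$, this equals $\frac{25}8(\cos2\beta_jt-1)$, which takes the value $-1$. These points approach $S$ as $j\to\infty$, while $y_t=y$ on $S$. So the flow is not equicontinuous.

The differential of $w_t$ is bounded uniformly in $t$ and $j$, since $|k_j||w|\le4$ on the shell. The expression (5.4) does not involve $\theta$, and its differential has norm at most $C\min(|\beta_jt|,1)/\lambda_j$. Therefore
$$|D\varphi_tv|\le C|v|+C\min\big(|t|,1/|w|\big)|v_w|. \tag{5.5}$$
In particular, $\|D\varphi_t\|_\infty\le C(1+|t|)$. Also, a smooth field $h$ tangent to $S$ satisfies $|h_w|\le C|w|$, so $|D\varphi_th|$ is bounded uniformly in $t$.

*The estimate.* Let $f\in\mathcal P^\infty(X)$. For a smooth vector field $\zeta$ we have
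$$[X,\zeta]_w=(\alpha\cdot\partial_\theta-i\omega)\zeta_w\quad\text{on }S .$$
By (5.3) and Fourier series in $\theta$, we can choose $\zeta$ so that $h=h_f-[X,\zeta]$ is tangent to $S$.

Let $\Psi_t$ and $\Xi_t$ be the flows of $\zeta$ and $h$, and put $\tilde P_\epsilon=\Psi_{-\epsilon}\circ P_\epsilon\circ\Psi_\epsilon$. This conjugation adds $\epsilon^2T[\zeta,X]u$ to the expansion (3.1), up to $O(\epsilon^3)$. Hence
$$d\big(\tilde P_\epsilon(x),\ \varphi_{\epsilon T}(\Xi_{\epsilon^2T}(x))\big)\le C\epsilon^3 .$$
By (5.5), the image under any $\varphi_t$ of the flow line of $h$ from $x$ to $\Xi_{\epsilon^2T}(x)$ has length at most $C\epsilon^2$. So, for $0\le\sigma\le1/\epsilon$,
$$d\big(\varphi_\sigma(\tilde P_\epsilon x),\varphi_{\sigma+\epsilon T}(x)\big)\le C\epsilon^3(1+\sigma)+C\epsilon^2\le C\epsilon^2 .$$
For $t=mT\le\epsilon^{-2}$, telescoping gives $d(\tilde P_\epsilon^m(x),\varphi_{\epsilon t}(x))\le C\epsilon^2t$ for all $x$.

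Undoing the conjugation costs $C\epsilon$ at the final point. At the initial point it costs at most $C\epsilon\|D\varphi_{\epsilon t}\|_\infty\le C(\epsilon+\epsilon^2t)$. Times between multiples of $T$ add $O(\epsilon)$. This proves (2.1) for $t\le\epsilon^{-2}$. For larger $t$, it holds because $M$ has finite diameter. ∎

## References

[1] D. V. Anosov and A. B. Katok. New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Trans. Moscow Math. Soc.*, 23:1–35, 1970.

[2] M. Avendaño Camacho and G. Dávila Rascón. A geometric proof of the periodic averaging theorem on Riemannian manifolds. arXiv:1512.05041, 2015.

[3] T. Bermúdez, A. Bonilla, V. Müller and A. Peris. Cesàro bounded operators in Banach spaces. *J. Anal. Math.*, 140:187–206, 2020.

[4] F. Blanchard, B. Host and A. Maass. Topological complexity. *Ergodic Theory Dynam. Systems*, 20:641–662, 2000.

[5] A. Brown, D. Fisher and S. Hurtado. Zimmer's conjecture: subexponential growth, measure rigidity, and strong property (T). *Ann. of Math.*, 196:891–940, 2022.

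[6] D. Burgarth, P. Facchi, G. Gramegna and K. Yuasa. One bound to rule them all: from Adiabatic to Zeno. *Quantum*, 6:737, 2022. arXiv:2111.08961.

[7] I. Chavel. *Eigenvalues in Riemannian Geometry*. Academic Press, 1984.

[8] P. E. Conner and F. Raymond. Actions of compact Lie groups on aspherical manifolds. In *Topology of Manifolds*, pages 227–264. Markham, 1970.

[9] R. Gunesch and A. Katok. Construction of weakly mixing diffeomorphisms preserving measurable Riemannian metric and smooth measure. *Discrete Contin. Dyn. Syst.*, 6:61–88, 2000.

[10] E. Hairer, S. P. Nørsett and G. Wanner. *Solving Ordinary Differential Equations I*. Springer, second edition, 1993.

[11] W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

[12] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, 1948.

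[13] J. Pardon. The Hilbert–Smith conjecture for three-manifolds. *J. Amer. Math. Soc.*, 26:879–899, 2013.

[14] D. Repovš and E. V. Ščepin. A proof of the Hilbert–Smith conjecture for actions by Lipschitz maps. *Math. Ann.*, 308:361–364, 1997.

[15] J. A. Sanders, F. Verhulst and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Springer, second edition, 2007.

[16] F. Taringoo, D. Nešić, Y. Tan and P. M. Dower. Averaging for nonlinear systems evolving on Riemannian manifolds. arXiv:1311.2357, 2013.

[17] C. T. Yang. $p$-adic transformation groups. *Michigan Math. J.*, 7:201–218, 1960.

[18] R. J. Zimmer. Spectrum, entropy, and geometric data for smooth actions of Kazhdan groups. *Israel J. Math.*, 75:65–80, 1991.
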